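# THE COST OF EXACT RATES IN FUNCTIONAL VAPNIK–CHERVONENKIS BOUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Fix $0<p<1/2$. For a Vapnik–Chervonenkis (VC) family of sets whose indicators have variance at most $p(1-p)$, Vayatis [17] bounded the probability of a small uniform deviation $\varepsilon$ by a polynomial in $n$ times $\exp\{-n\Lambda_p(\varepsilon)\}$, where $\Lambda_p$ is Chernoff's rate. He asked for a functional version. We consider $[0,1]$-valued functions with the same variance bound whose level sets have VC dimension at most $V$. The optimal rate is still $\Lambda_p$, but no polynomial factor is valid uniformly in small $\varepsilon$. For $n/V$ large, the logarithm of the best factor is of order $V^{6/7}n^{1/7}$, with constants depending on $p$. For the monotone functions with this variance bound, under the uniform law and for $n^{-2/7}\ll\varepsilon\ll(\log n)^{-2}$, the logarithm of the factor is equivalent to $\kappa_p/\sqrt\varepsilon$, where $\kappa_p$ is an explicit elliptic integral.

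*MSC:* 60E15; 60F10

## 1. Introduction and motivations

Consider an i.i.d. sample $X_1,\dots,X_n$ with law $\mu$ and empirical measure $\mu_n$, and a countable class $\mathcal F$ of measurable functions with values in $[0,1]$. We study

$$\rho(\mathcal F,\mu,n,\varepsilon)=\Pr\Big\{\sup_{f\in\mathcal F}|\mu_nf-\mu f|>\varepsilon\Big\}.\tag{1}$$

Throughout, $p\in(0,1/2)$ is fixed and $\sigma^2=p(1-p)$. With $H(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, put

$$\Lambda_p(\varepsilon)=H(p+\varepsilon,p)\wedge H(p-\varepsilon,p).\tag{2}$$

Suppose first that $\mathcal F$ consists of the indicators of a family of VC dimension $V$. Talagrand [15] obtained the universal rate $2\varepsilon^2$ with a factor of order $(n\varepsilon^2)^{V-1/2}$. When all variances are at most $\sigma^2$, Alexander [2] and Massart [10] obtained rates of Bennett–Bernstein type. Vayatis [17, Theorem 2.1 and Proposition 2.5] reached the rate given by large deviations theory (see Wu [19]). Under the same variance condition, for all $n$ and all small $\varepsilon$,

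$$\rho(\mathcal F,\mu,n,\varepsilon)\le Kn^{3V+21}\exp\{-n\Lambda_p(\varepsilon)\}.\tag{3}$$

One of the problems in Section 6 of [17] is to find bounds of this kind for functions. We take the definition of capacity from Vapnik's book [16], which corresponds to VC-major classes.

**DEFINITION 1.1.** – *The* level dimension *of $\mathcal F$ is the VC dimension of the family of sets $\{f>y\}$, $f\in\mathcal F$, $y\in\mathbb R$. The pair $(\mathcal F,\mu)$ is* $V$-admissible *if this dimension is at most $V$ and $\operatorname{Var}_\mu f\le\sigma^2$ for every $f\in\mathcal F$.*

There are two reasons to expect (3) for admissible pairs. Each $f$ is an average of indicators of its level sets, so universal bounds pass from sets to functions without loss. Moreover, for small $\varepsilon$, each single $f$ satisfies Chernoff's inequality with rate $\Lambda_p$ (see Lemma 3.1).

We show that (3) nevertheless fails, whatever the power of $n$, even for monotone functions on an interval. We also determine the factor that must replace the polynomial.

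We know of no earlier lower bound of this kind. As for upper bounds, Bousquet's inequality [5] and the usual bounds on the expected supremum (see [3] for VC-major classes) give a factor $\exp\{K\sqrt{Vn\varepsilon^2}\}$. This comes with Bennett's rate, which is smaller than $\Lambda_p(\varepsilon)$ by a term of order $\varepsilon^3$. The stretched exponential $\exp\{(n\varepsilon^2)^{1/3}\}$ is suggested by the Gaussian theory of the Wills functional [6,11,18]. The exponent $1/7$ below has no Gaussian counterpart, since it comes from the third cumulant.

Our upper bounds use the method of Opper and Haussler [12], in the form given by Grünwald and Mehta [7], for bounding the expectation of a maximal likelihood ratio. Our exact computation uses the classical decomposition of a walk along its convex minorant [1,14].

**Notations.** The positive constants $c$, $K$, $\varepsilon_0$ depend only on $p$. The first two may change from line to line. We set

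$$\psi_f(t)=\log\mu e^{t(f-\mu f)},\qquad I_f(\varepsilon)=\sup_{t\ge0}\{t\varepsilon-\psi_f(t)\},\qquad L_{f,t}=\prod_{i=1}^n\frac{e^{tf(X_i)}}{\mu e^{tf}}.\tag{4}$$

We write $\psi_p$ for $\psi_f$ when $f$ is the indicator of a set of mass $p$, and $Q_{f,t}$ for the law with density $e^{tf}/\mu e^{tf}$ with respect to $\mu$. Replacing every $f$ by $1-f$ preserves admissibility.

## 2. Main results

Let $\mathcal M_V$ be the class of functions $f:[0,1)\to[0,1]$ that are non-increasing on each interval $[(i-1)/V,i/V)$ and have variance at most $\sigma^2$. For this class and its subclasses, $\mu$ is always the uniform law. Two points of the same interval cannot be shattered, so $(\mathcal M_V,\mu)$ is $V$-admissible. The supremum in (1) is unchanged if we keep only step functions with rational data, so $\mathcal M_V$ can be treated as countable.

**THEOREM 2.1.** – *There are $c,K,\varepsilon_0$ with the following property. Let $V\ge1$, $0<\varepsilon\le\varepsilon_0$, $n\varepsilon^2\ge KV$, and*

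$$\Phi=\min\big\{V^{2/3}(n\varepsilon^2)^{1/3},\ V\varepsilon^{-1/2}\big\}.$$

*Then*

$$\rho(\mathcal M_V,\mu,n,\varepsilon)\ge(n\varepsilon^2)^{-1/2}\exp\{-n\Lambda_p(\varepsilon)+c\Phi\},\tag{5}$$

*and every $V$-admissible pair satisfies*

$$\rho(\mathcal F,\mu,n,\varepsilon)\le(n\varepsilon^2/V)^{KV}\exp\{-n\Lambda_p(\varepsilon)+K\Phi\}.\tag{6}$$

**COROLLARY 2.2.** – *Let $C(n,V)$ be the least number such that $\rho(\mathcal F,\mu,n,\varepsilon)\le C(n,V)e^{-n\Lambda_p(\varepsilon)}$ for all $V$-admissible pairs and all $0<\varepsilon\le\varepsilon_0$. For $n\ge KV$,*

$$cV^{6/7}n^{1/7}\le\log C(n,V)\le KV^{6/7}n^{1/7}.$$

*The single class $\mathcal M_V$ gives the lower bound for all these $n$.*

*Proof.* – For $\varepsilon=(V/n)^{2/7}$ we have $\Phi=V^{6/7}n^{1/7}$ and $n\varepsilon^2\le\Phi^3$, so (5) gives the lower bound.

For any $\varepsilon$, the inequality $x\wedge y\le x^{3/7}y^{4/7}$ gives $\Phi\le V^{6/7}n^{1/7}$. Also $V\log(n/V)\le7V^{6/7}n^{1/7}$. Thus (6) gives the upper bound when $n\varepsilon^2\ge KV$. In the remaining case $n\Lambda_p(\varepsilon)=O(V)$, and $\rho\le1$ suffices. □

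For $V=1$ we can identify the constant in the second regime of $\Phi$. Put

$$\varphi(y)=y(1-y)\Big(y+\frac p{1-2p}\Big),\qquad\kappa_p=\sqrt{3p(1-p)}\int_0^1\frac{dy}{\sqrt{\varphi(y)}}.\tag{7}$$

**THEOREM 2.3.** – *If $n\to\infty$, $n\varepsilon^{7/2}\to\infty$ and $\varepsilon\log^2n\to0$, then*

$$\rho(\mathcal M_1,\mu,n,\varepsilon)=\exp\Big\{-n\Lambda_p(\varepsilon)+\frac{\kappa_p+o(1)}{\sqrt\varepsilon}\Big\}.\tag{8}$$

*Remark 2.4.* – By Theorem 2.1, $\Lambda_p(\varepsilon)$ is the exact large deviations rate of $\mathcal M_V$ for each fixed $\varepsilon\le\varepsilon_0$, and a polynomial bound holds for that $\varepsilon$. What fails is the uniformity in (3). Taking $n$ of order $V\varepsilon^{-7/2}$ shows that any bound $A(\varepsilon)n^\tau e^{-n\Lambda_p(\varepsilon)}$, with $\tau$ fixed, needs $A(\varepsilon)\ge e^{cV/\sqrt\varepsilon}$ for small $\varepsilon$. We make no claim about VC-subgraph classes.

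One may also use the rate adapted to each class, $\Lambda_{\mathcal F}(\varepsilon)=\inf_{f\in\mathcal F}I_f(\varepsilon)\wedge I_{1-f}(\varepsilon)$. As a by-product of the proofs, polynomial bounds then fail even for fixed $\varepsilon$.

**PROPOSITION 2.5.** – *Let $0<\varepsilon\le\varepsilon_0$ and $n\varepsilon^2\ge KV$. Every $V$-admissible pair with $\sup_f\operatorname{Var}f=\sigma^2$ satisfies*

$$\log\rho(\mathcal F,\mu,n,\varepsilon)\le-n\Lambda_{\mathcal F}(\varepsilon)+KV^{2/3}(n\varepsilon^2)^{1/3}.$$

*One such pair, independent of $n$ and $\varepsilon$, satisfies the reverse inequality with $c$ in place of $K$.*

*Remark 2.6.* – Here is a heuristic for the exponent $1/7$. Replace the jumps of an indicator by ramps of total width $w$, keeping the variance fixed. The third cumulant decreases, which costs about $n\varepsilon^3w$ in the exponent. Fitting the ramps to the sample gains about $V^{2/3}(n\varepsilon^2w)^{1/3}$. The best width is of order $V/(n\varepsilon^{7/2})$, with net gain $V/\sqrt\varepsilon$. This width is available as long as $\varepsilon\gtrsim(V/n)^{2/7}$.

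Section 3 compares $\psi_f$ with $\psi_p$. Sections 4 and 5 prove the upper and lower bounds of Theorem 2.1 and Proposition 2.5. Section 6 proves Theorem 2.3.

## 3. Study of the exponential rate

The derivatives $\psi_f''(t)$ and $\psi_f'''(t)$ are the second and third central moments of $f$ under $Q_{f,t}$. Hence $|\psi_f'''|\le\psi_f''\le1/4$, and

$$e^{-t}\operatorname{Var}f\le\psi_f''(t)\le e^t\operatorname{Var}f\qquad(t\ge0).\tag{9}$$

Consequently, if $\operatorname{Var}f\ge\sigma^2/2$ and $\varepsilon\le\varepsilon_0$, the supremum defining $I_f(\varepsilon)$ is attained at the root of $\psi_f'(t)=\varepsilon$, and this root lies in $[\varepsilon,K\varepsilon]$. Let $t_\varepsilon$ be the root for $\psi_p$. As $p<1/2$, the first term in (2) is the smaller one, so

$$\Lambda_p(\varepsilon)=t_\varepsilon\varepsilon-\psi_p(t_\varepsilon),\qquad t_\varepsilon\sim\varepsilon/\sigma^2\quad(\varepsilon\to0).\tag{10}$$

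Define

$$a(f)=\mu\big(f(1-f)\big),\qquad d(f)=\sigma^2-\operatorname{Var}f,\qquad\Delta(f)=a(f)+|\mu f-p|.$$

**LEMMA 3.1.** – *If $\operatorname{Var}f\le\sigma^2$ and $0<t\le c$, then*

$$\psi_p(t)-\psi_f(t)\ge ct^3\Delta,\tag{11}$$

$$\psi_p(t)-\psi_f(t)=\frac{t^2}2d\,\big(1+O(t)\big)+\frac{t^3}6\mu\varphi(f)+O\big(t^3\Delta(\Delta+t)\big),\tag{12}$$

$$|\psi_p'(t)-\psi_f'(t)|\le K(td+t^2\Delta).\tag{13}$$

*Proof.* – Write $m=\mu f$, $v=\operatorname{Var}f=m(1-m)-a$ and $b=\mu(f^2(1-f))$. The third cumulant of $f$ is $(1-2m)v+ma-b$. With $D=\psi_p'''(0)-\psi_f'''(0)$, we therefore have

$$a-d=(m-p)(1-m-p),\qquad D=(1-2m)d+2(m-p)\sigma^2-ma+b.\tag{14}$$

In particular $d\le\Delta$ and $|D|\le K\Delta$.

For $0\le i\le4$ and $0\le t\le1$, the function $y^ie^{ty}$ differs from its chord over $[0,1]$ by at most $Ky(1-y)$. So $\mu(f^ie^{tf})$ is within $K\Delta$ of its value for a Bernoulli variable with parameter $p$. Now $\psi_f^{(4)}(t)$ is a rational function of these five numbers, whose denominator is a power of $\mu e^{tf}\ge1$. Thus $|\psi_p^{(4)}-\psi_f^{(4)}|\le K\Delta$ on $[0,1]$. Taylor's formula gives (13) and

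$$\psi_p(t)-\psi_f(t)=t^2d/2+t^3D/6+O(t^4\Delta).\tag{15}$$

To prove (11), it suffices to show $D\ge c\Delta-Kd$.

- *Case* (1) $m<p$. By (14), $d\ge(1-2p)\Delta$, and the claim follows from $|D|\le K\Delta$.
- *Case* (2) $m\ge p$. By Cauchy–Schwarz, $a^2\le b(1-m)$. By (14), $a\le d+(m-p)(1-m)$. Since $v\le\sigma^2\wedge(1-m)$, for $m<1$ we get
$$ma-b\le\frac{av}{1-m}\le d+(m-p)\sigma^2.$$
The outer inequality also holds for $m=1$. Hence $D\ge(m-p)\sigma^2-2d$, while $\Delta\le d+2(m-p)$.

Finally, (14) gives $(1-2p)(m-p)=a+O(d+\Delta^2)$, and $ma=pa+O(\Delta^2)$. As $2\sigma^2/(1-2p)-p=p/(1-2p)$, we obtain $D=\mu\varphi(f)+O(d+\Delta^2)$. Together with (15), this proves (12). □

## 4. Approximation method

In this section $\mathcal F$ has level dimension at most $V$. We denote by $\mathcal N(\nu,\delta)$ the least number of balls of radius $\delta$ in $L^2(\nu)$, with arbitrary centres, that cover $\mathcal F$.

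### 4.1. Entropy estimates

We use Haussler's theorem [9]. Under any probability measure, and for $0<\eta\le1$, a family of VC dimension at most $V$ has an $\eta$-net of size at most $(K/\eta)^V$ for the measure of the symmetric difference.

Estimates like the next one can also be obtained from the theory of Rudelson and Vershynin [13]. We give a direct proof.

**LEMMA 4.1.** – *If $\nu$ has total mass $M$ and the functions of $\mathcal F$ take their values in a common interval of length $h$, then $\log\mathcal N(\nu,\delta)\le KVh\sqrt M/\delta$.*

*Proof.* – By scaling, assume that $M=1$, that the interval is $[0,1]$, and that $\delta<1$. Let $J$ be the least integer with $2^{1-J}\le\delta$. Given $f$, we construct $g_0=1/2,g_1,\dots,g_J$, where $g_j$ takes at most $2^j$ values.

For fixed $g_j$, the sets $\{f>g_j\}$, $f\in\mathcal F$, form a family of VC dimension at most $2^jV$. Take an $8^{j-J}$-net of this family, let $A$ be an element approximating $\{f>g_j\}$, and put

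$$g_{j+1}=g_j+2^{-j-2}(2\mathbf 1_A-1).$$

At a point where none of the approximating sets is wrong, $|f-g_J|\le2^{-J}$. At a point where the first error occurs at step $j$, $|f-g_J|\le2^{-j}$. Hence

$$\nu(f-g_J)^2\le4^{-J}+\sum_{j<J}4^{-j}8^{j-J}\le\delta^2.$$

The logarithm of the number of possible $g_J$ is at most $\sum_{j<J}2^jV\log(K8^{J-j})\le KV2^J$. □

The entropy is much smaller for functions that are close to indicators.

**LEMMA 4.2.** – *If $\nu$ is a probability measure and $\nu(f(1-f))\le w$ on $\mathcal F$, then*

$$\log\mathcal N(\nu,\delta)\le Kh_w(\delta),\qquad h_w(\delta):=V\Big(\frac{\sqrt w}\delta+\log\Big(2+\frac1\delta\Big)\Big).\tag{16}$$

*Proof.* – It suffices to construct a cover of radius $K\delta$ for $\delta\le1$. Increasing $w$ if necessary, assume $R=\sqrt w/\delta\ge2$. Put $J=\lceil2\log_2R\rceil$ and

$$A=\{f>1-2^{-J}\},\qquad T=\{2^{-J}<f\le1-2^{-J}\}.$$

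Outside $T$ we have $(f-\mathbf 1_A)^2\le2^{1-J}f(1-f)$, and the integral of the right side is at most $2\delta^2$. The set $T$ has mass at most $2^{J+1}w$. For each $1\le k<J$ it contains two layers of index $k$,

$$\{2^{-k-1}<f\le2^{-k}\}\quad\text{and}\quad\{1-2^{-k}<f\le1-2^{-k-1}\},$$

each of mass at most $2^{k+2}w$. These layers partition $T$. We make three successive choices, and call the logarithm of the number of possibilities their cost.

(a) Approximate within $\delta^2$ the two level sets defining $A$ and $T$. This costs $KV\log(2/\delta)$ and gives sets $A'$, $T'$ with $\nu(T')\le5R^4\delta^2$.

(b) For the restriction of $\nu$ to $T'$, approximate within $\delta^2/J$ the $2J-1$ level sets defining the layers. This costs $KVJ\log(KR^4J)\le KVR$. An approximate layer of index $k$ has mass at most $2^{k+3}w$.

(c) On each approximate layer of index $k$, truncate $f$ to the corresponding interval of values and approximate it within $2^{-k/4}\delta$ in $L^2$. Truncation does not increase the level dimension. By Lemma 4.1 the total cost is at most $KVR\sum_k2^{-k/4}$.

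Use $\mathbf 1_{A'}$ outside $T'$. At a point of $T'$, use the approximant of the first approximate layer containing it, or $0$ if there is none. The points where some set in (a) or (b) is wrong have total mass at most $K\delta^2$. The other points contribute at most $2\delta^2+2\sum_k2^{-k/2}\delta^2$ to the squared error. □

### 4.2. Bounding the maximal likelihood ratio

**PROPOSITION 4.3.** – *If $a(f)\le w$ on $\mathcal F$ and $0<t\le1$, then*

$$\log\mathbb E\sup_{f\in\mathcal F}L_{f,t}\le K\mathcal E,\qquad\mathcal E:=V^{2/3}(nt^2w)^{1/3}+V\log(2+nt^2/V).$$

*Proof.* – Put $\delta^2=\mathcal E/(nt^2)$. Then $h_w(\delta)\le K\mathcal E$. This remains true after replacing $w$ by $w\vee\delta^2$, which we do, keeping $\mathcal E$ and $\delta$ fixed. By Lemma 4.2, $\mathcal F$ splits into at most $e^{K\mathcal E}$ classes of diameter at most $\delta$ in $L^2(\mu)$. It suffices to treat one such class $\mathcal G$.

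Fix $f_0\in\mathcal G$ and let $Q=Q_{f_0,t}$, whose density is at most $e$. By Jensen's inequality, $\mu e^{tf}/\mu e^{tf_0}\ge e^{tQ(f-f_0)}$. Therefore

$$\mathbb E\sup_{\mathcal G}L_{f,t}\le\mathbb E_Qe^{tZ},\qquad Z=n\sup_{\mathcal G}(\mu_n-Q)(f-f_0).$$

We recall Bousquet's inequality ([5], [4, Theorem 12.5]). If $Z'=\sup_g\sum_ig(X_i)$ over countably many centred functions with $|g|\le1$ and variance at most $v$, then for $u\ge0$,

$$\log\mathbb Ee^{u(Z'-\mathbb EZ')}\le(nv+2\mathbb EZ')(e^u-1-u).$$

Apply it to $Z/2$ and symmetrize with independent signs $\eta_i$. This gives

$$\log\mathbb E_Qe^{tZ}\le K(ntz+nt^2\delta^2),\qquad z=\mathbb E_Q\sup_{\mathcal G}\Big|\frac1n\sum_i\eta_i(f-f_0)(X_i)\Big|.$$

It remains to prove $z\le Kt\delta^2$. Set

$$\xi=1+\delta^{-2}\sup_{\mathcal G}\mu_n(f-f_0)^2+w^{-1}\sup_{\mathcal G}\mu_n\big(f(1-f)\big).$$

Symmetrization and contraction, applied to $(f-f_0)^2$ and to $f(1-f)-f_0(1-f_0)$, give $\mathbb E_Q\xi\le K(1+z/\delta^2)$. We now use Dudley's entropy bound, with Lemma 4.2 for $\nu=\mu_n$. Note that $h_{\xi w}(\sqrt\xi\,u)\le h_w(u)$, and that $h_w(u)\le(\delta/u)h_w(\delta)$ for $u\le\delta$. Thus

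$$z\le\frac K{\sqrt n}\,\mathbb E_Q\int_0^{\delta\sqrt\xi}\sqrt{h_{\xi w}(u)}\,du\le K\delta\sqrt{\frac{h_w(\delta)}n}\ \mathbb E_Q\sqrt\xi\le Kt\delta^2\sqrt{1+z/\delta^2}.$$

Since $t\le1$, this implies $z\le Kt\delta^2$. □

### 4.3. Proof of the upper bounds

*Proof of* (6). – Let $t=t_\varepsilon$. By Markov's inequality and (10),

$$\Pr\Big\{\sup_{\mathcal F}(\mu_nf-\mu f)>\varepsilon\Big\}\le e^{-n\Lambda_p(\varepsilon)}\,\mathbb E\sup_{\mathcal F}L_{f,t}\,e^{-n(\psi_p(t)-\psi_f(t))}.\tag{17}$$

By (11), the last exponential is at most $1$. Proposition 4.3 with $w=1$ then gives the one-sided bound with the first term of $\Phi$.

For the second term, let $\mathcal F_j=\{f\in\mathcal F:j-1\le nt^3\Delta(f)<j\}$ for $j\ge1$. Apply Proposition 4.3 with $w=j/(nt^3)$, together with (11). By Young's inequality, the term $KV^{2/3}(j/t)^{1/3}$ is at most half of the penalty $cj$ plus a multiple of $Vt^{-1/2}$. We obtain

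$$\mathbb E\sup_{\mathcal F_j}L_{f,t}\,e^{-n(\psi_p(t)-\psi_f(t))}\le(2+nt^2/V)^{KV}\exp\{KVt^{-1/2}-cj\}.\tag{18}$$

Sum over $j$, and repeat the argument for the functions $1-f$. □

*Upper bound in Proposition 2.5.* – Some $f\in\mathcal F$ has variance at least $\sigma^2/2$, so $\Lambda_{\mathcal F}(\varepsilon)\le K_0\varepsilon^2$ for a constant $K_0$. Put $\theta=4K_0\varepsilon$. We may assume $\theta\le1/5$.

We claim that each $f\in\mathcal F$ has a $t_f\in[0,\theta]$ with $t_f\varepsilon-\psi_f(t_f)\ge\Lambda_{\mathcal F}(\varepsilon)$. If $\psi_f'(\theta)\ge\varepsilon$, take the maximizer in (4). Otherwise (9) gives $\psi_f(\theta)\le\frac12e^{2\theta}\theta\psi_f'(\theta)\le\frac34\theta\varepsilon$, and we take $t_f=\theta$.

The upper tail is therefore at most $e^{-n\Lambda_{\mathcal F}(\varepsilon)}\mathbb E\sup_fL_{(t_f/\theta)f,\,\theta}$. The class of the functions $(t_f/\theta)f$ has level dimension at most $V$, so Proposition 4.3 applies with $w=1$. The lower tail is handled in the same way. □

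## 5. Averaging method

Let $0<w\le w_0$, where $w_0\le1/24$ is a small constant. Let $g$ equal $1$ on $[0,x_0]$, equal $0$ on $[x_0+w,1]$, and be affine in between. Put $f_w(x)=g(Vx\bmod1)$. Then $a(f_w)=w/6$ and $\mu f_w=x_0+w/2$. We choose $x_0=p+O(w)$ so that $\operatorname{Var}f_w=\sigma^2$. As $\Delta(f_w)\le Kw$, evaluating (15) at the maximizer for $I_{f_w}$ gives

$$I_{f_w}(\varepsilon)\le\Lambda_p(\varepsilon)+K\varepsilon^3w.\tag{19}$$

Cut each of the $V$ ramps of $f_w$ into $r$ equal blocks, and replace $f_w$ by its block average on some of the blocks. Let $\mathcal R_w$ be the countable class of all functions so obtained, for all $r\ge1$. They are conditional expectations of $f_w$, and they belong to $\mathcal M_V$.

**PROPOSITION 5.1.** – *If $0<\varepsilon\le\varepsilon_0$ and $n\varepsilon^2w\ge KV$, then*

$$\rho(\mathcal R_w,\mu,n,\varepsilon)\ge(n\varepsilon^2)^{-1/2}\exp\big\{-nI_{f_w}(\varepsilon)+cV^{2/3}(n\varepsilon^2w)^{1/3}\big\}.$$

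*Proof.* – Let $\theta\in[\varepsilon,K\varepsilon]$ solve $\psi_{f_w}'(\theta)=\varepsilon$. We work under $Q=Q_{f_w,\theta}$, whose density lies in $[1/e,e]$. For a small absolute constant $c_1$, set

$$r=\Big\lceil\Big(\frac{n\theta^2w}{c_1^2V}\Big)^{1/3}\Big\rceil,\qquad k=Vr,\qquad s^2=\frac{nw}{kr^2}.$$

Then $c_1/\sqrt8\le\theta s\le c_1$. By the choice of $K$ and $\varepsilon_0$, both $r$ and $s$ can be made larger than any given constant.

*The gain from averaging.* For $1\le j\le k$, let $h_j$ be the change in $f_w$ caused by averaging on block $j$. Put

$$Y_j=\sum_ih_j(X_i),\qquad W=\sum_j(Y_j)_+,\qquad Z=n(\mu_nf_w-\mu f_w).$$

Averaging exactly the blocks with $Y_j>0$ shows that $n\sup_{\mathcal R_w}(\mu_nf-\mu f)\ge Z+W$.

We have $\mu h_j=0$, $|h_j|\le1/(2r)$ and $n\mu h_j^2=s^2/12$. The density of $Q$ varies by at most $e\theta/r$ on a block. Hence, with absolute constants,

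$$|\mathbb E_QY_j|\le K\theta s^2\le Kc_1s,\qquad\mathbb E_QY_j^2\ge cs^2,\qquad\mathbb E_QY_j^4\le Ks^4.$$

Hölder's inequality gives $\mathbb E_Q|Y_j|\ge cs$. If $c_1$ is small enough, it follows that $\mathbb E_QW\ge2u$, where $u=c_2ks$ for an absolute constant $c_2\in(0,1]$.

Let $T$ be the union of the ramps. Replacing $X_i$ by $X_i'$ changes $W$ by at most $(\mathbf 1_T(X_i)+\mathbf 1_T(X_i'))/(2r)$. By the Efron–Stein inequality, $\operatorname{Var}_QW\le Knw/r^2=Kks^2$. Since $k$ is large, $W\ge u$ with probability at least $3/4$.

*Conditioning on the ramps.* Let $\mathcal A$ be the $\sigma$-algebra generated by the indices and positions of the sample points in $T$. Let $n'$ be the number of the other points. By the inequalities of Markov and Chebyshev, the $\mathcal A$-measurable event

$$\big\{W\ge u,\ \ n'\ge n/2,\ \ |\mathbb E_Q(Z\mid\mathcal A)-n\varepsilon|\le\sqrt n\big\}$$

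has probability at least $1/4$. Given $\mathcal A$, we have $Z-\mathbb E_Q(Z\mid\mathcal A)=N-n'q$, where $N$ is binomial with parameters $n'$ and $q\in[c,1-c]$.

On this event, the condition $n\varepsilon-u<Z\le n\varepsilon-u/2$ holds for at least $u/4$ integer values of $N$, all within $u+\sqrt n$ of $n'q$. Since $u^2/n\le k/r^2\le V\le n\varepsilon^2$, these values lie in $[0,n']$. By Stirling's formula and the inequality $H(x,q)\le(x-q)^2/(q(1-q))$, each has conditional probability at least $cn^{-1/2}e^{-Kk/r^2}$.

For such samples $Z+W>n\varepsilon$, and

$$\frac{d\mu^{\otimes n}}{dQ^{\otimes n}}=e^{-\theta Z+n\psi_{f_w}(\theta)}\ge e^{-nI_{f_w}(\varepsilon)+\theta u/2}.$$

Therefore

$$\rho(\mathcal R_w,\mu,n,\varepsilon)\ge\frac{cu}{\sqrt n}\exp\Big\{-nI_{f_w}(\varepsilon)+\frac{\theta u}2-\frac{Kk}{r^2}\Big\}.$$

Finally $\theta u\ge ck$, $r$ is large, and $k\ge V^{2/3}(n\varepsilon^2w)^{1/3}$. □

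*Proof of* (5). – Take $w=w_0\wedge(c_3V/(n\varepsilon^{7/2}))$. If $c_3$ is small, the loss $Kn\varepsilon^3w$ from (19) is at most half the gain in Proposition 5.1. The hypothesis of that proposition holds when $n\varepsilon^2/V$ is large and $\varepsilon_0$ is small. The remaining gain is at least $c\Phi$. □

*Lower bound in Proposition 2.5.* – Take $\mathcal F=\mathcal R_{w_0}$. By Jensen's inequality, $\psi_f\le\psi_{f_{w_0}}$ on $\mathbb R$ for all $f\in\mathcal F$. For $w_0$ small, the third cumulant of $f_{w_0}$ is positive, so $\psi_{f_{w_0}}(-t)\le\psi_{f_{w_0}}(t)$ for $0\le t\le c$. Hence $\Lambda_{\mathcal F}(\varepsilon)=I_{f_{w_0}}(\varepsilon)$ for $\varepsilon\le\varepsilon_0$. Apply Proposition 5.1 and absorb the factor $(n\varepsilon^2)^{-1/2}$ into the exponential. □

## 6. Combinatorial method

We now prove Theorem 2.3. Put $t=t_\varepsilon$, $s=t^3/6$ and $\gamma=\sqrt3\int_0^1\varphi^{-1/2}$. The hypotheses give $t\to0$, $nt^{7/2}\to\infty$ and $\log n=o(t^{-1/2})$. By (10), we have to show that

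$$\log\rho+n\Lambda_p(\varepsilon)\sim\gamma t^{-1/2}.$$

### 6.1. A sum over convex minorants

Let $B(y)=e^{ty}+s\varphi(y)$. Uniformly on $[0,1]$,

$$B'(y)=t\big(e^{ty}+O(t^2)\big),\qquad B''(y)=t^2\big(1+O(t)\big).\tag{20}$$

So $B$ is increasing and strictly convex. For $\ell\in(0,\infty)^k$ define

$$F(\ell)=\max_{1\ge y_1\ge\dots\ge y_k\ge0}\ \exp\sum_{i=1}^k\big(ty_i-\ell_iB(y_i)\big),\qquad U_k=\int_{(0,\infty)^k}F(\ell)\,d\ell.\tag{21}$$

Consider the greatest convex minorant of the walk $j\mapsto\ell_1+\dots+\ell_j$, $0\le j\le k$. Each of its faces has a number of steps $m$ and an increment $z$. Then

$$F(\ell)=\prod_{\text{faces}}G(m,z),\qquad G(m,z)=\max_{0\le y\le1}e^{mty-zB(y)}.\tag{22}$$

This is the argument behind Grenander's estimator [8]. By Abel summation, replacing each $\ell_i$ by the slope $z/m$ of its face can only decrease $\sum_i\ell_iB(y_i)$. There is equality if $y$ is constant on faces. The maximizer in $G(m,z)$ is a non-increasing function of $z/m$, so the maximizers of the successive faces form a non-increasing sequence. We denote the resulting maximizer of (21) by $y(\ell)$.

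Call $\ell$ *regular* if all slopes lie in $[t/B'(1),t/B'(0)]$. In this case $zB'(y)=mt$ on every face. Let $U_k^*$ be the integral of $F$ over the regular $\ell$.

**LEMMA 6.1.** – *We have $\log U_{n+1}\le(\gamma+o(1))t^{-1/2}$. Conversely, for each $\eta>0$ and all large $n$, there is an integer $k=O_\eta(t^{-7/2})$ with $\log U_k^*\ge(\gamma-\eta)t^{-1/2}$.*

*Proof.* – For almost every block of $m$ increments, exactly one of its $m$ cyclic shifts stays above its chord. A sequence of $r$ such blocks is the sequence of faces exactly when its slopes increase, which happens for one of its $r!$ orderings. The sum of $m$ increments has density $z^{m-1}/(m-1)!$ under Lebesgue measure. Hence, as in [1,14],

$$U_k=\sum_{r\ge1}\frac1{r!}\sum_{m_1+\dots+m_r=k}v_{m_1}\cdots v_{m_r},\qquad v_m=\int_0^\infty\frac{z^{m-1}}{m!}G(m,z)\,dz.\tag{23}$$

The same identity holds for $U_k^*$ and $v_m^*$, where $v_m^*$ is the integral over $mt/B'(1)\le z\le mt/B'(0)$. Outside this interval $G(m,z)$ equals $e^{-z}$ or $e^{mt-ze^t}$, so $v_m\le v_m^*+2/m$.

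The substitution $z=mt/B'(y)$ gives

$$v_m^*=\frac{m^me^{-m}}{m!}\int_0^1e^{-mR(y)}\frac{B''(y)}{B'(y)}\,dy,$$

where $R=\log(Be^{-ty})+\zeta-1-\log\zeta$ and $\zeta=tB/B'=1+O(t^2)$. Thus

$$(1-Kt)s\varphi\le R\le s\varphi+Kt^4,\qquad B''/B'=t\big(1+O(t)\big).$$

We have $m^me^{-m}/m!\le(2\pi m)^{-1/2}$ and $\int_0^\infty(2\pi x)^{-1/2}e^{-xR}\,dx=(2R)^{-1/2}$. Therefore

$$\log U_{n+1}\le\sum_{m\le n+1}v_m\le\big(1+O(t)\big)\,t\int_0^1(2s\varphi)^{-1/2}+O(\log n),$$

which is the first assertion.

For the second, fix $K_1$ and put $A=\sum_{m\le K_1t^{-3}}v_m^*$. By Stirling's formula and Riemann summation,

$$\sqrt t\,A\to\int_0^1\!\!\int_0^{K_1}(2\pi x)^{-1/2}e^{-x\varphi(y)/6}\,dx\,dy.$$

This limit exceeds $\gamma-\eta/2$ if $K_1$ is large. Keeping only $r=\lfloor A\rfloor$ in (23), we get

$$\sum_{k\le rK_1t^{-3}}U_k^*\ge\frac{A^r}{r!}=e^{A-O(\log A)}.$$

The sum has $O_\eta(t^{-7/2})$ terms, and we take the largest. □

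### 6.2. Upper bound

By the symmetry $f(x)\mapsto1-f(1-x)$, it suffices to bound the expectation in (17) for $\mathcal M_1$. By (18), if $K_2$ is a large constant, the functions with $nt^3\Delta(f)\ge K_2t^{-1/2}$ contribute at most $n^K$. For the other functions, (12) gives

$$n\big(\psi_p(t)-\psi_f(t)\big)\ge ns\,\mu\varphi(f)-o(t^{-1/2}).$$

Since $\mu e^{tf}\ge1$, we have $\mu B(f)\le e^{s\mu\varphi(f)}\mu e^{tf}$. Also $\mu B(f)\le2$. Consequently

$$L_{f,t}\,e^{-ns\mu\varphi(f)}\le\frac{2e^{nt\mu_nf}}{(\mu B(f))^{n+1}}=2\int_0^\infty\frac{\lambda^n}{n!}\,e^{nt\mu_nf-\lambda\mu B(f)}\,d\lambda.$$

Let $X_{(i)}$ be the order statistics, with $X_{(0)}=0$ and $X_{(n+1)}=1$. Put $\ell_i=\lambda(X_{(i)}-X_{(i-1)})$ for $i\le n+1$, $y_i=f(X_{(i)})$ for $i\le n$, and $y_{n+1}=0$. As $f$ is non-increasing, $\lambda\mu B(f)\ge\sum_i\ell_iB(y_i)$. So the exponential in the integral is at most $F(\ell)$, whatever $f$ is.

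The image of $\Pr\otimes(\lambda^nd\lambda/n!)$ under $\ell$ is Lebesgue measure on $(0,\infty)^{n+1}$. The expectation in (17) is therefore at most $n^K+2U_{n+1}e^{o(t^{-1/2})}$, and Lemma 6.1 gives the upper bound in (8).

### 6.3. Lower bound

Fix $\eta>0$ and take $k$ from Lemma 6.1. Implied constants may now depend on $\eta$. We have

$$k=o(n),\qquad t^2k=o(\sqrt n),\qquad t^3k=O(t^{-1/2}).$$

We insert a regular configuration $\ell\in(0,\infty)^k$ into the sample near the point $p$. All estimates below are uniform in $\ell$.

Let $y=y(\ell)$. By (20), $m=z(e^{ty}+O(t^2))$ on each face. Summing over faces gives

$$S:=\sum_i\ell_i\le2k,\qquad\sum_i\ell_ie^{ty_i}=k+O(t^2k),\qquad\sum_iy_i\ell_ie^{ty_i}=\sum_iy_i+O(t^2k).\tag{24}$$

*Choice of a function.* Let $\lambda\in[n/2,n]$ and let $x$ be near $p$. Define $f$ to be $1$ on $[0,x]$, then $y_1,\dots,y_k$ on consecutive right-closed intervals of lengths $\ell_i/\lambda$, and then $0$. Write $M=\mu e^{tf}$. We have

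$$\mu f=x+\frac1\lambda\sum_i\ell_iy_i,\qquad a(f)=\frac1\lambda\sum_i\ell_iy_i(1-y_i),$$

$$\lambda M=\lambda+\lambda x(e^t-1)+\sum_i\ell_i(e^{ty_i}-1).$$

The equation $\operatorname{Var}f=\sigma^2$ has a solution $x_\lambda=p+O(k/n)$, whose derivative in $\lambda$ is $O(k/n^2)$. Along this solution $\lambda M$ has a bounded derivative. It is at most $n$ for $\lambda=n/2$ and at least $n$ for $\lambda=n$. Choose the smallest integer $\lambda\in[n/2,n]$ minimizing $|\lambda M-n|$. Then, for all $x\in[x_\lambda-1/n,x_\lambda]$,

$$\lambda M=n+O(1),\qquad0\le d(f)\le1/n,\qquad\Delta(f)=O(k/n).\tag{25}$$

In particular $f\in\mathcal M_1$.

*Choice of a rank.* Let $j$ be the least integer with $j+\sum_iy_i>n(\mu f+\varepsilon)$, and put $j'=n-j-k$. The two outer intervals have $Q_{f,t}$-masses $\alpha=xe^t/M$ and $\alpha'=(1-x-S/\lambda)/M$. By (24) and (25),

$$n(1-\alpha-\alpha')=\sum_i\ell_ie^{ty_i}+O(1)=k+o(\sqrt n),\qquad nQ_{f,t}f=n\alpha+\sum_iy_i+o(\sqrt n).\tag{26}$$

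On the other hand, (13) gives $nQ_{f,t}f=n\mu f+n\psi_f'(t)=n(\mu f+\varepsilon)+o(\sqrt n)$. It follows that

$$j=n\alpha+o(\sqrt n),\qquad j'=n\alpha'+o(\sqrt n),\qquad\alpha\to p,\quad\alpha'\to1-p.\tag{27}$$

*Density of the configuration.* For fixed integers $j$ and $\lambda$, the random vector

$$\big(X_{(j)},\ \lambda(X_{(j+1)}-X_{(j)}),\ \dots,\ \lambda(X_{(j+k)}-X_{(j+k-1)})\big)$$

has density

$$\pi_{j,\lambda}(x,\ell)=\frac{n!}{(j-1)!\,j'!}\,x^{j-1}(1-x-S/\lambda)^{j'}\lambda^{-k}.$$

If this vector equals $(x,\ell)$, and $j,\lambda$ are the integers chosen above for $(x,\ell)$, then $n\mu_nf=j+\sum_iy_i$. In that case $\mu_nf-\mu f>\varepsilon$.

By (25), (27) and Stirling's formula,

$$\pi_{j,\lambda}(x,\ell)\ge\frac{n!}{n^n}\,\frac{(n\alpha)^j}{j!}\,\frac{(n\alpha')^{j'}}{j'!}\Big(\frac n{\lambda M}\Big)^ke^{-tj}M^n\ge\frac cn\,e^{-n(1-\alpha-\alpha')}\,e^{-tj}M^n.$$

The definition of $j$ gives

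$$-tj+n\log M\ge t\sum_iy_i-nt\varepsilon+n\psi_f(t)-t.$$

Since $n/\lambda\to1$, (12) and (25) give

$$n\psi_f(t)=n\psi_p(t)-s\sum_i\ell_i\varphi(y_i)+o(t^{-1/2}).$$

Combining these estimates with (26), we find

$$\pi_{j,\lambda}(x,\ell)\ge F(\ell)\exp\{-n\Lambda_p(\varepsilon)-o(t^{-1/2})\}.$$

*Summation.* For each pair $(j,\lambda)$, integrate $\pi_{j,\lambda}$ over those $(x,\ell)$ for which this pair was chosen. Each integral is at most $\rho$. There are at most $n^2$ pairs, and for each regular $\ell$ the variable $x$ ranges over an interval of length $1/n$. Hence

$$\rho(\mathcal M_1,\mu,n,\varepsilon)\ge n^{-3}U_k^*\exp\{-n\Lambda_p(\varepsilon)-o(t^{-1/2})\}.$$

Lemma 6.1 completes the proof of Theorem 2.3, since $\eta$ is arbitrary. □

## 7. Open issues

The results above leave three questions unanswered.

- Does $n^{-1/7}\log C(n,V)$ converge for fixed $V$? Theorem 2.3 stops short of the scale $\varepsilon\asymp n^{-2/7}$, where the ramps carry a positive fraction of the mass.
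- What replaces $\kappa_p$ for the worst class of level dimension $V\ge2$? The decomposition (22) relies on a total order.
- How do the bounds of Theorem 2.1 depend on $p$? Our constants are not uniform as $p\to0$ or $p\to1/2$.
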